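\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Refute}{\textnormal{\textsc{Refute}}}
\newcommand{\Decide}{\textnormal{\textsc{Decide}}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}

\title{A Sharp Threshold for Boolean Satisfiability with Subset Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
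A learning-augmented algorithm receives, along with its input, some information about an optimal solution. With ``subset advice'', each variable of an optimal assignment is revealed independently with probability $\epsilon$. Attias, Gao and Reyzin showed that such advice speeds up the PPSZ algorithm for $k$-SAT, whose running time drops to $2^{o(n)}$ once $\epsilon\ge\frac{k-2}{k-1}$. We show that in this whole range $k$-SAT can be decided in \emph{polynomial} time with arbitrarily small constant error, and that this is impossible for every smaller $\epsilon$ unless $\NP\subseteq\BPP$.

More precisely, for every $k\ge3$ and every $\epsilon$ we determine the optimal error $\theta_k(\epsilon)$ of a polynomial-time algorithm that accepts all satisfiable formulas. Error $\theta_k(\epsilon)+\delta$ is achieved in time $n^{O(\log(1/\delta))}$, and error $\theta_k(\epsilon)-\delta$ is NP-hard to achieve under randomized reductions. For $3$-SAT, $\theta_3(\epsilon)=1-(\frac{\epsilon}{1-\epsilon})^3$ when $\epsilon<\frac12$, and $\theta_3(\epsilon)=0$ otherwise. For Unique-$k$-SAT and $\epsilon\ge\frac{k-2}{k-1}$, we also find the satisfying assignment with high probability in time $n^{O(\log n)}$.
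\end{abstract}

\section{Introduction}

In the $k$-SAT problem we are given a conjunction of clauses over $n$ Boolean variables, each clause having at most $k$ literals, and must decide whether all clauses can be satisfied at once. The problem is NP-complete for every $k\ge 3$. For two decades the fastest known algorithms were that of Paturi, Pudl\'ak, Saks and Zane (PPSZ) \cite{PPSZ05} and its refinements, and the Exponential Time Hypothesis (ETH) \cite{IP01} asserted that exponential time is unavoidable. Recent preprints refute this hypothesis by solving $k$-SAT in time $2^{o(n)}$ \cite{Ope26,Ant26,MP26}. Polynomial and quasi-polynomial time remain out of reach.

One way around worst-case hardness is to give the algorithm a prediction about the solution, as in the framework of \emph{learning-augmented algorithms} \cite{LV21,MV22}. Attias, Gao and Reyzin \cite{AGR25} applied this framework to $k$-SAT. They proved that revealing a random $\epsilon$ fraction of an optimal assignment lowers the exponent of PPSZ, and that the exponent vanishes at $\epsilon=\frac{k-2}{k-1}$. They also ruled out polynomial time for sufficiently small $\epsilon$, assuming ETH. Without ETH, these running times need no advice and the lower bound loses its hypothesis. This paper asks how much advice makes $k$-SAT decidable in polynomial time, and gives the exact answer.

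\subsection{Problem Formulation}

Throughout, the integer $k\ge3$ and the rational number $\epsilon\in(0,1)$ are fixed, and implicit constants may depend on them. For a partial assignment $\sigma$, the formula $\phi|_\sigma$ is obtained from $\phi$ by deleting satisfied clauses and falsified literals. We write $x_S$ for the restriction of an assignment $x$ to a set $S$ of variables.

\begin{definition}[$k$-SAT]
A $k$-CNF is a conjunction of clauses with at most $k$ literals each. The problem $k$-SAT asks whether a given $k$-CNF is satisfiable. In Unique-$k$-SAT, the input is promised to have at most one satisfying assignment.
\end{definition}

An assignment is \emph{optimal} if it satisfies the largest possible number of clauses. In particular, an optimal assignment of a satisfiable formula satisfies it.

\begin{definition}[Subset Advice \cite{GMM25,CdGLP24,AGR25}]
Fix a formula $\phi$ and an optimal assignment $x^*$. Form a set $S$ by including each variable independently with probability $\epsilon$. The algorithm receives $(\phi,S,x^*_S)$. Variables outside $S$ are called \emph{hidden}.
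\end{definition}

Guarantees must hold for every $\phi$ and every optimal $x^*$, with probabilities taken over $S$ and the coins of the algorithm. There is only one sample of $S$, so repetition does not reduce the error.

Our results are stated in terms of the following quantities. Let $p=1-\epsilon$ and $\mu=(k-1)p$. Let $R$ be the least nonnegative fixed point of $g(r)=(\epsilon+pr)^{k-1}$, which is $R_k(\epsilon)$ in the notation of \cite{PPSZ05}. Define
\begin{equation}\label{eq:theta}
\epsilon_k^*=\frac{k-2}{k-1},\qquad\qquad \theta_k(\epsilon)=1-(\epsilon+pR)^k .
\end{equation}
On $[0,1]$ the function $g$ is increasing and strictly convex, with $g(0)>0$, $g(1)=1$ and $g'(1)=\mu$. Hence $R=1$ exactly when $\mu\le1$. Equivalently, $\theta_k(\epsilon)=0$ exactly when $\epsilon\ge\epsilon_k^*$.

\subsection{Our Contributions}

In Section~\ref{sec:alg} we give the algorithms. We decide $k$-SAT on arbitrary formulas in time $n^{O(\log(1/\delta))}$ with error at most $\theta_k(\epsilon)+\delta$ (Section~\ref{sec:decide}). For $\epsilon\ge\epsilon^*_k$, including the endpoint, this is polynomial time for any constant error, and time $n^{O(\log n)}$ for error $1/n$. In the same range we find a satisfying assignment in time $n^{O(\log (nM))}$ whenever there are at most $M$ of them (Section~\ref{sec:search}).

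In Section~\ref{sec:hard} we prove the matching lower bound, which is the main technical result. For every $\epsilon<\epsilon_k^*$, no polynomial-time algorithm improves on the error $\theta_k(\epsilon)$ by a constant unless $\NP\subseteq\BPP$. We obtain the exact trade-off for two-sided error as well. Thus $\frac{k-2}{k-1}$, which arose in \cite{AGR25} from the analysis of one algorithm, is the threshold of the problem itself.

\paragraph{Comparison to prior work}
The closest results are Theorems~2.2 and~2.5 of \cite{AGR25}; see Table~\ref{table}. The analysis there is carried out for Unique-$k$-SAT, and the algorithm accepts only after finding a satisfying assignment. Theorem~\ref{thm:search} gives the same kind of guarantee and reduces the time from $2^{o(n)}$ to $n^{O(\log n)}$ for all $\epsilon\ge\epsilon_k^*$. The polynomial-time algorithm of Theorem~\ref{thm:decide} needs no uniqueness, but its error is on the other side. It rejects only after refuting $\phi|_{x_S^*}$, it produces no witness, and it uses the randomness of $S$ on unsatisfiable inputs. Our lower bound covers both kinds of algorithms on general formulas. It replaces the unspecified small constant of \cite{AGR25} by the optimal one, and ETH by $\NP\not\subseteq\BPP$.

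\subsection{Related Work}

\paragraph{Learning-Augmented Algorithms}
Subset advice, and its noisy counterpart called label advice, were studied for approximation problems by Ghoshal, Makarychev and Makarychev \cite{GMM25} and by Cohen-Addad et al.\ \cite{CdGLP24}. Belova, Dementiev and Sagunov \cite{BDS26} use noisy predictions to speed up exact algorithms for subset problems; their running times remain exponential.

\paragraph{SAT}
The PPSZ bound was extended to general formulas by Hertli \cite{Her14} and improved in \cite{HKZZ19,Sch24,JC26}. Our upper bounds use the critical clause trees of \cite{PPSZ05} and the correlation argument given there. We read the hidden part of such a tree as a small tree-like refutation, and search for it with the recursion of Ehrenfeucht and Haussler \cite{EH89}, Beame and Pitassi \cite{BP96} and Kullmann \cite{Kul99}. Our lower bound uses Tseitin formulas \cite{Tse68}, from which Scheder and Talebanfard \cite{ST20} built hard instances for PPSZ itself.

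\paragraph{Leakage Resilience and Percolation}
Subset advice resembles the random probing model of cryptography, where circuits can be protected against some small constant leakage rate \cite{ISW03,Ajt11,AIS18}. We need to reach the exact critical rate. We use the multiplication of shared bits of Goldreich, Micali and Wigderson \cite{GMW87}, verified by pairwise checks as in the ``MPC in the head'' method of Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS07}. See also \cite{AK25} on secret sharing of NP statements. Percolation was connected to parity constraints on graphs by Decreusefond and Z\'emor \cite{DZ97}, and studied on high-girth expanders in \cite{ABS04,KLS20}.

\section{Polynomial Running Time for the Decision Problem}\label{sec:alg}

This section proves the upper bounds in Table~\ref{table}. Both of our algorithms rest on showing that the advice leaves behind short refutations.

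\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
& \cite{AGR25} & This paper\\
\hline
Decision, $\epsilon\ge\epsilon^*_k$ & $2^{o(n)}$ & $n^{O(\log(1/\delta))}$, error $\delta$ [Thm.~\ref{thm:decide}]\\
\hline
Decision, $\epsilon<\epsilon^*_k$ & exponential & $n^{O(\log(1/\delta))}$, error $\theta_k(\epsilon)+\delta$ [Thm.~\ref{thm:decide}]\\
\hline
Finding a unique solution, $\epsilon\ge\epsilon^*_k$ & $2^{o(n)}$ & $n^{O(\log n)}$, error $1/n$ [Thm.~\ref{thm:search}]\\
\hline
Hardness & small $\epsilon$, ETH & all $\epsilon<\epsilon^*_k$, $\NP\not\subseteq\BPP$ [Thm.~\ref{thm:hard}]\\
\hline
\end{tabular}
\caption{$k$-SAT with subset advice. The algorithms of \cite{AGR25} succeed with high probability. See \eqref{eq:theta} for $\epsilon_k^*$ and $\theta_k$.}
\label{table}
\end{table}

A \emph{refutation} of a CNF $\psi$ is a binary decision tree that queries variables, such that the partial assignment at each leaf falsifies a clause of $\psi$. Its \emph{size} is its number of leaves. Restricting $\psi$ or adding clauses to it never increases the minimum size of a refutation.

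\begin{algorithm}[H]
\caption{Decision and search with subset advice}\label{alg}
\textbf{Input:} a $k$-CNF $\phi$ on variables $v_1,\dots,v_n$, advice $(S,x^*_S)$, and an integer $D\ge0$.

\smallskip
$\Refute(\psi,D)$:
\begin{enumerate}
\item While $D\ge1$, $\psi$ has no empty clause, and $\Refute(\psi|_{v=b},D-1)$ is true for some variable $v$ of $\psi$ and some bit $b$, replace $\psi$ by $\psi|_{v=1-b}$.
\item Return true if $\psi$ has an empty clause, and false otherwise.
\end{enumerate}
$\Decide$: Reject if $\Refute(\phi|_{x^*_S},D)$ is true, and accept otherwise.

\medskip
$\Search$:
\begin{enumerate}
\item Start with $\sigma=x^*_S$. For each hidden $v_i$, in increasing order of $i$, set $\sigma(v_i)=1$ if $\Refute(\phi|_{\sigma,\,v_i=0},D)$ is true, and $\sigma(v_i)=0$ otherwise.
\item Output $\sigma$ if it satisfies $\phi$, and reject otherwise.
\end{enumerate}
\end{algorithm}

The next lemma is known. Appendix~\ref{app:alg} contains its short proof.

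\begin{lemma}[\cite{EH89,BP96,Kul99}]\label{lem:refute}
On a $k$-CNF $\psi$ with at most $n$ variables, $\Refute(\psi,D)$ takes time $n^{O(D+1)}$. It returns false if $\psi$ is satisfiable, and true if $\psi$ has a refutation of size at most $2^D$.
\end{lemma}

\subsection{Small Refutations from Subset Advice}

Call a pair $(\psi,x)$ of a $k$-CNF and an assignment \emph{anchored} if every clause of $\psi$ falsified by $x$ has at most $k-1$ literals. For a variable $v$, write $\psi^v=\psi|_{v=1-x_v}$. If $(\psi,x)$ is anchored then so is $(\psi^v,x)$, because each clause of $\psi^v$ either belongs to $\psi$ or has lost a literal. In particular, $(\psi^v,x)$ is anchored whenever $x$ satisfies $\psi$.

To an anchored pair we associate a rooted tree $T(\psi,x)$, which does not depend on $S$. If $x$ satisfies $\psi$, the tree is a single node. Otherwise let $C$ be the first clause falsified by $x$. The root has one child for each variable $v$ of $C$. This child is labeled $v$ and is the root of a copy of $T(\psi^v,x)$. Every node has at most $k-1$ children, and the labels along any downward path are distinct.

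A node is \emph{live} if no label on the path from the root to it, including its own, lies in $S$. The root is always live. Let $L_S(\psi,x)$ be the number of live nodes. This number can only decrease as $S$ grows.

\begin{lemma}\label{lem:tree}
If $(\psi,x)$ is anchored and $\psi|_{x_S}$ is unsatisfiable, then $\psi|_{x_S}$ has a refutation of size at most $L_S(\psi,x)$.
\end{lemma}
\begin{proof}
We use induction on the number of variables of $\psi$. Since $\psi|_{x_S}$ is unsatisfiable, $x$ does not satisfy $\psi$. Let $C$ be the clause chosen at the root. Query the hidden variables of $C$ one by one, for as long as the answers agree with $x$. If all answers agree, then $C$ is falsified and we have a leaf. If the first disagreement is at $v$, the current formula is a restriction of $\psi^v|_{x_S}$. The latter is unsatisfiable, being a restriction of $\psi|_{x_S}$, so we can continue with a refutation of size at most $L_S(\psi^v,x)$. The total size is at most $1+\sum_v L_S(\psi^v,x)=L_S(\psi,x)$, where $v$ ranges over the hidden variables of $C$.
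\end{proof}

We will use Harris's inequality \cite{Har60}: for events that are increasing in $S$, the probability of their intersection is at least the product of their probabilities.

\begin{lemma}\label{lem:tail}
There is a constant $c=c(k,\epsilon)$ such that every anchored pair $(\psi,x)$ satisfies the following.
\begin{enumerate}
\item[(a)] The expected number of live nodes at depth $d$ is at most $\mu^d$.
\item[(b)] For all $\delta\in(0,\frac12]$, we have $\Pr[L_S(\psi,x)\le\delta^{-c}]\ge R-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $(k-1)^d$ nodes at depth $d$, and each is live with probability $p^d$. This gives (a).

For (b), let $r_0=0$ and $r_{d+1}=g(r_d)$. We claim that with probability at least $r_d$ there is no live node at depth $d$. This is trivial for $d=0$. There is no live node at depth $d+1$ exactly when, for each label $v$ of a child of the root, either $v\in S$ or $T(\psi^v,x)$ has no live node at depth $d$. These are at most $k-1$ increasing events. Since $v$ is not a label of $T(\psi^v,x)$, each has probability at least $\epsilon+pr_d$ by induction. Harris's inequality proves the claim.

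Suppose that $\mu\le1$, so $R=1$, and put $s_d=1-r_d$. Then
\[
s_{d+1}=1-(1-ps_d)^{k-1}\le 1-\Big(1-\frac{s_d}{k-1}\Big)^{k-1}\le 1-\Big(1-\frac{s_d}{2}\Big)^{2}=s_d-\frac{s_d^2}{4},
\]
which gives $s_d\le 4/(d+4)$ by induction. Take $d=\lceil 8/\delta\rceil$. A live node at depth $d$ exists with probability at most $\delta/2$. By (a) and Markov's inequality, the number of live nodes at smaller depths exceeds $2d/\delta$ with probability at most $\delta/2$. Since $2d/\delta\le18/\delta^2\le\delta^{-7}$, we may take $c=7$.

Suppose that $\mu>1$, so $R<1$. The strictly convex function $g$ fixes both $R$ and $1$, and therefore $g'(R)<1$. Also $0\le R-r_{d+1}\le g'(R)(R-r_d)$. Thus $r_d\ge R-\delta$ for some $d=O(\log(1/\delta))$, and the tree has fewer than $k^d$ nodes at depths less than $d$.
\end{proof}

\subsection{Deciding $k$-SAT with Subset Advice}\label{sec:decide}

The PPSZ analysis needs a unique solution to ensure that flipping a variable leads to a contradiction. In an unsatisfiable formula, the optimality of $x^*$ ensures this for the variables of a falsified clause. A single contradiction suffices to reject, so no union bound over the $n$ variables is needed.

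\begin{theorem}[$k$-SAT with subset advice]\label{thm:decide}
Let $k\ge3$, $\epsilon\in(0,1)$ and $\delta\in(0,\frac12]$. For a suitable $D=O(\log(1/\delta))$, the deterministic algorithm $\Decide$ runs in time $n^{O(\log(1/\delta))}$, always accepts a satisfiable $k$-CNF, and accepts an unsatisfiable one with probability at most $\theta_k(\epsilon)+\delta$. In particular, for $\epsilon\ge\frac{k-2}{k-1}$ its error is at most $\delta$.
\end{theorem}
\begin{proof}
If $\phi$ is satisfiable, then $x^*$ satisfies $\phi|_{x^*_S}$ and the algorithm accepts.

Let $\phi$ be unsatisfiable. Fix a clause $C_0$ falsified by $x^*$, and let $\psi$ consist of the clauses satisfied by $x^*$. For each variable $v$ of $C_0$, the pair $(\psi^v,x^*)$ is anchored. Moreover $\psi^v$ is unsatisfiable. Otherwise some assignment would satisfy both $\psi$ and $C_0$, contrary to the optimality of $x^*$.

Let $\mathcal E_v$ be the event that $v\in S$ or $L_S(\psi^v,x^*)\le(k/\delta)^c$. This event is increasing. As $v$ does not occur in $\psi^v$, Lemma~\ref{lem:tail}(b) gives $\Pr[\mathcal E_v]\ge\epsilon+pR-\delta/k$. By Harris's inequality, these at most $k$ events hold together with probability at least
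\[
\max\{0,\ \epsilon+pR-\delta/k\}^k\ \ge\ (\epsilon+pR)^k-\delta\ =\ 1-\theta_k(\epsilon)-\delta .
\]
When they do, query the hidden variables of $C_0$ until the first disagreement $v$ with $x^*$, and continue with the refutation of $\psi^v|_{x_S^*}$ from Lemma~\ref{lem:tree}. If there is no disagreement, $C_0$ is falsified. This is a refutation of $\phi|_{x^*_S}$ of size at most $1+k(k/\delta)^c$. Lemma~\ref{lem:refute} with $D=\lceil\log_2(1+k(k/\delta)^c)\rceil$ completes the proof.
\end{proof}

For $k=3$ the fixed points of $g$ are $1$ and $(\epsilon/p)^2$. Hence $\epsilon+pR=\min\{1,\epsilon/p\}$, and the theorem reads as follows.

\begin{corollary}[$3$-SAT with subset advice]
For every constant $\delta>0$, $3$-SAT can be decided in polynomial time with error at most $\delta$ if $\epsilon\ge\frac12$, and with error at most $1-(\frac{\epsilon}{1-\epsilon})^3+\delta$ if $\epsilon<\frac12$.
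\end{corollary}

At and above the threshold, it does not matter which assignment supplies the advice for an unsatisfiable formula. We prove this in Appendix~\ref{app:alg}.

\begin{proposition}\label{prop:any}
For $\epsilon\ge\epsilon_k^*$, Theorem~\ref{thm:decide} remains true if, on unsatisfiable formulas, $x^*$ is an arbitrary assignment fixed before $S$ is drawn.
\end{proposition}

\subsection{Finding a Satisfying Assignment with Subset Advice}\label{sec:search}

\begin{theorem}[Search with subset advice]\label{thm:search}
Let $\epsilon\ge\frac{k-2}{k-1}$ and $\delta\in(0,\frac12]$, and let $\phi$ be a satisfiable $k$-CNF with at most $M$ satisfying assignments. With $D=\lceil\log_2(Mn^2/\delta)\rceil$, $\Search$ runs in time $n^{O(\log(nM/\delta))}$ and outputs a satisfying assignment with probability at least $1-\delta$. It rejects every unsatisfiable formula, whatever the advice. In particular, Unique-$k$-SAT is solved in time $n^{O(\log n)}$ with error at most $1/n$.
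\end{theorem}
\begin{proof}
For a satisfying assignment $y$ and an index $i$, obtain $\psi_{y,i}$ from $\phi$ by setting $v_j=y_j$ for $j<i$ and $v_i=1-y_i$. The pair $(\psi_{y,i},y)$ is anchored, and its tree has depth at most $n-1$. Since $\mu\le1$, Lemma~\ref{lem:tail}(a) gives $\E[L_S(\psi_{y,i},y)]\le n$. Apply Markov's inequality to the sum over the at most $Mn$ pairs $(y,i)$. With probability at least $1-\delta$, all of them satisfy $L_S(\psi_{y,i},y)\le 2^D$.

On this event we show that $\sigma$ always extends to a satisfying assignment. Initially it extends to $x^*$. Suppose that it extends to $y$ when $v_i$ is reached. If $\phi|_{\sigma,\,v_i=0}$ is satisfiable, then $\Refute$ returns false and the choice $v_i=0$ preserves the claim. Otherwise $y_i=1$, and $\phi|_{\sigma,\,v_i=0}$ is exactly $\psi_{y,i}|_{y_S}$. By Lemmas~\ref{lem:tree} and~\ref{lem:refute}, $\Refute$ returns true and the algorithm sets $v_i=y_i$.

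The time bound follows from Lemma~\ref{lem:refute}. Unsatisfiable formulas are rejected by the final check.
\end{proof}

\section{Hardness of $k$-SAT With Subset Advice}\label{sec:hard}

We now show that Theorem~\ref{thm:decide} is optimal at every rate below the threshold.

\begin{theorem}[Hardness of $k$-SAT with subset advice]\label{thm:hard}
Let $k\ge3$ and $0<\epsilon<\frac{k-2}{k-1}$, and let $\alpha,\alpha'\in[0,1]$ be constants with $\alpha'<\alpha\,\theta_k(\epsilon)$. Suppose that a randomized polynomial-time algorithm with subset advice accepts every satisfiable $k$-CNF with probability at least $\alpha$, and every unsatisfiable one with probability at most $\alpha'$. Then $\NP\subseteq\BPP$.
\end{theorem}

Conversely, every $\alpha'>\alpha\,\theta_k(\epsilon)$ is achievable: run $\Decide$ with probability $\alpha$ and reject otherwise. A search algorithm has $\alpha'=0$, since its output can be checked. This yields the following corollary.

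\begin{corollary}[Sharp threshold]
Assume $\NP\not\subseteq\BPP$. Among polynomial-time algorithms for $k$-SAT with subset advice, the infimum of the two-sided error is $\theta_k(\epsilon)/(1+\theta_k(\epsilon))$. It is zero if and only if $\epsilon\ge\frac{k-2}{k-1}$. For smaller $\epsilon$, no polynomial-time algorithm finds a satisfying assignment of every satisfiable $k$-CNF with probability bounded away from zero.
\end{corollary}

We reduce from circuit satisfiability. The reduction must produce advice without knowing a witness, so we build a formula whose advice is nearly independent of the witness. First we express the circuit by $2$-clauses and linear equations, in a way that stays private even if only a small constant fraction of the variables is protected. Then we replace each equation by a Tseitin formula on an expander. For $\epsilon<\epsilon_k^*$ the hidden edges of the expander form a giant component, which provides this protection. The same component conceals a violated constraint with probability about $\theta_k(\epsilon)$.

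\subsection{Two Ingredients}

\paragraph{Sharing an AND gate}
Arithmetic on bits is over $\F_2$. Consider $t$ parties. A \emph{state} of party $i$ is a vector $\sigma_i=(a_i,b_i,(r_{il})_{l\ne i})\in\F_2^{t+1}$, and we set
\[
a(\sigma_i)=a_i,\qquad b(\sigma_i)=b_i,\qquad c(\sigma_i)=a_ib_i+\sum_{l\ne i}r_{il}.
\]
States of two parties $i\neq l$ are \emph{compatible} if $r_{il}+r_{li}=a_ib_l+a_lb_i$. For bits $A$ and $B$, let $\Sigma(A,B)$ be the set of pairwise compatible tuples $(\sigma_1,\dots,\sigma_t)$ with $\sum_ia_i=A$ and $\sum_ib_i=B$. The next lemma is the standard analysis of this sharing \cite{GMW87,ISW03}.

\begin{lemma}\label{lem:share}
Every tuple in $\Sigma(A,B)$ has $\sum_ic(\sigma_i)=AB$. For a uniformly random tuple in $\Sigma(A,B)$ and any fixed $i$, the distribution of $(\sigma_l)_{l\ne i}$ does not depend on $(A,B)$.
\end{lemma}
\begin{proof}
We have $\sum_ic(\sigma_i)=\sum_ia_ib_i+\sum_{i<l}(a_ib_l+a_lb_i)=AB$. Any pairwise compatible $(\sigma_l)_{l\ne i}$ has exactly one extension in $\Sigma(A,B)$: the two sums determine $a_i$ and $b_i$, and compatibility then determines each $r_{il}$.
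\end{proof}

\paragraph{Percolation on expanders}
A graph on $N$ vertices is an \emph{$\eta$-expander} if at least $\eta|U|$ edges leave every vertex set $U$ with $|U|\le N/2$. For each $k\ge3$ there is an $\eta>0$ such that a uniformly random $k$-regular graph is an $\eta$-expander with probability $1-o(1)$ \cite{Bol88}. Fix this $\eta$. For every constant $g_0$, the configuration model produces a simple graph of girth greater than $g_0$ with probability bounded away from zero \cite{Bol80}. So for even $N$, rejection sampling produces a $k$-regular $\eta$-expander of girth greater than $g_0$ in polynomial time, with probability $1-o(1)$.

Let $\vartheta(q)$ be the probability that the root of the infinite $k$-regular tree lies in an infinite open component, when edges are open independently with probability $q$. By the extinction formula for branching processes, $\vartheta(q)=1-\rho^k$, where $\rho$ is the least nonnegative solution of $\rho=1-q+q\rho^{k-1}$. Thus $\vartheta(p)=\theta_k(\epsilon)$. For $q>\frac1{k-1}$, the number $\rho$ is the root in $[0,1)$ of $1+\rho+\dots+\rho^{k-2}=1/q$, so $\vartheta$ is continuous there.

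The size of the giant component in high-girth expanders is known \cite{ABS04,KLS20}. We need an exponentially small failure probability, so Appendix~\ref{app:hard} includes a proof by the sprinkling argument of \cite{ABS04}.

\begin{lemma}\label{lem:giant}
For all $q\in(\frac1{k-1},1)$ and $\gamma>0$ there is a $g_0$ with the following property. Let $G$ be a $k$-regular $\eta$-expander on $N$ vertices with girth greater than $g_0$, and open its edges independently with probability $q$. With probability $1-e^{-\Omega(N)}$, some open component has at least $(\vartheta(q)-\gamma)N$ vertices.
\end{lemma}

We also use an elementary fact, proved by pairing up the vertices of $U$ and adding connecting paths modulo~$2$.
\begin{itemize}
\item[($\ast$)] For every vertex set $U$ of even size in a connected graph, there is an edge set whose odd-degree vertices are exactly $U$.
\end{itemize}

\subsection{The Formula}

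Write $\theta=\theta_k(\epsilon)>0$. Choose $\gamma\in(0,\theta/2)$ with $\alpha'<\alpha(\theta-\gamma)$. Choose a rational $\beta\in(0,1)$ so small that $q=(1-\beta)p+\beta p^2$ satisfies $q>\frac1{k-1}$ and $\vartheta(q)\ge\theta-\gamma/2$. Let $g_0$ be given by Lemma~\ref{lem:giant} for $q$ and $\gamma/2$, and put
\[
\lambda=\frac{\beta p^2\theta}{3k},\qquad\kappa=\frac{p\lambda^5}{2}.
\]
All of these are constants.

The input is a circuit $\Gamma$ with $s$ nodes, each an input or an AND, NOT or identity gate. We may assume that every node has fan-out at most two, that the output node feeds no gate, and that $s$ is large. Asymptotic notation below refers to $s\to\infty$. Set
\[
t=\lceil 2\kappa^{-1}\ln s\rceil,\qquad Q=s^2\,t\,2^{t+1},\qquad N=2Q^3 .
\]
Both $Q$ and $N$ are polynomial in $s$. We construct a random $k$-CNF $\phi$ in three steps.

\paragraph{Step 1: circuit equations}
Give each node $j$ three symbols $A_j,B_j,C_j$, where $C_j=A_jB_j$ is meant to be the value of the node. Write down the following linear equations.
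\begin{itemize}
\item For an AND gate $j$ fed by $j'$ and $j''$: $A_j=C_{j'}$ and $B_j=C_{j''}$.
\item For a NOT gate $j$ fed by $j'$: $A_j=C_{j'}+1$ and $B_j=1$.
\item For an identity gate $j$ fed by $j'$: $A_j=C_{j'}$ and $B_j=1$.
\item For the output node $j$, in addition: $C_j=1$. We call this equation $e_0$.
\end{itemize}
At most four equations mention the symbols of any one node.

\paragraph{Step 2: selectors}
For each node $j$, party $i\in[t]$, state $\sigma$ of party $i$, and copy index $u\in[s]$, create a variable $z_{j,i,\sigma,u}$. We call these $Q$ variables \emph{selectors}. The selectors with the same $(j,i)$ form a \emph{group}. Put the clause $(\bar z\vee\bar z')$ into $\phi$ whenever $z$ and $z'$ are distinct selectors of one group, and whenever they represent incompatible states of two parties at the same node. In the circuit equations, substitute
\[
A_j=\sum_{i,\sigma,u}a(\sigma)z_{j,i,\sigma,u},\qquad
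B_j=\sum_{i,\sigma,u}b(\sigma)z_{j,i,\sigma,u},\qquad
C_j=\sum_{i,\sigma,u}c(\sigma)z_{j,i,\sigma,u}.
\]
For each group, add an equation saying that its selectors sum to $1$. Every equation $e$ now has the form $\sum_{z\in Z_e}z=h_e$ for a set $Z_e$ of selectors and a bit $h_e$. There are at most $Q$ equations, and each selector occurs in at most five.

\paragraph{Step 3: parity graphs}
Sample a $k$-regular graph $G$ on $N$ vertices with girth greater than $g_0$ as described above, and fix a vertex $v_0$. Do the following independently for each equation $e$.

Take a copy of $G$ and subdivide each edge independently with probability $\beta$. Call the resulting graph $G_e$, and call its new vertices \emph{ports}. Attach each $z\in Z_e$ to an independent, uniformly random port of $G_e$. Create a variable $y_f$ for each edge $f$ of $G_e$, and at each vertex $v$ of $G_e$ impose the constraint
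\begin{equation}\label{eq:vertex}
\sum_{f\ni v}y_f=d_e(v),\qquad\text{where}\qquad d_e(v)=h_e\cdot\mathbf 1[v=v_0]+\sum_{z\text{ attached to }v}z .
\end{equation}
We call $d_e(v)$ the \emph{demand} at $v$. The demands in $G_e$ sum to $0$ exactly when $e$ holds.

The construction \emph{fails} if the sampling does not return a connected $G$, if some $G_e$ has no port, or if two selectors are attached to the same port. Otherwise each constraint \eqref{eq:vertex} has at most $k$ variables: it has $k$ at an original vertex and at most three at a port. Write each constraint with one clause per violating assignment of its variables, and add these clauses to $\phi$. A violated constraint then accounts for exactly one falsified clause. This completes the formula.

\begin{lemma}\label{lem:sound}
If $\phi$ is satisfiable, then so is $\Gamma$.
\end{lemma}
\begin{proof}
Take a satisfying assignment. Summing \eqref{eq:vertex} over the vertices of $G_e$ shows that every equation $e$ holds. The group equations and the $2$-clauses force exactly one true selector in each group, and the states selected at a node are pairwise compatible. By Lemma~\ref{lem:share}, $C_j=A_jB_j$ for every $j$. The circuit equations now say that the values $C_j$ form an accepting computation of $\Gamma$.
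\end{proof}

\paragraph{Encoding an input}
For an input $w$ of $\Gamma$ and a vertex $o$ of $G$, we define a random assignment $\Enc(w,o)$ to the variables of $\phi$.
\begin{enumerate}
\item Evaluate $\Gamma$ on $w$. At an AND gate $j$, let $A_j$ and $B_j$ be the two incoming values. At any other node, let $A_j$ be the value of the node and let $B_j=1$.
\item Independently for each $j$, draw a uniform tuple $(\sigma_{j,1},\dots,\sigma_{j,t})\in\Sigma(A_j,B_j)$ and independent uniform indices $u_{j,1},\dots,u_{j,t}\in[s]$. In group $(j,i)$, set only the selector with state $\sigma_{j,i}$ and index $u_{j,i}$ to $1$. All the clauses of Step~2 and all equations other than $e_0$ now hold, and $e_0$ holds exactly when $\Gamma(w)=1$.
\item Compute the demands. If $\Gamma(w)=0$, flip the demand at $o$ in $G_{e_0}$. In every $G_e$ the demands now sum to $0$, so they can be met by ($\ast$). Independently for each $e$, choose the edge variables uniformly among the assignments that meet them.
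\end{enumerate}
This assignment can be sampled in polynomial time, using Gaussian elimination in the last step. If $\Gamma(w)=1$, then $\Enc(w,o)$ satisfies $\phi$ and does not depend on $o$. If $\Gamma(w)=0$, it falsifies exactly one clause.

\subsection{Simulating the Advice}

Draw the set $S$ of revealed variables. For an equation $e$, call an edge of $G$ \emph{open} if the one or two edge variables that represent it in $G_e$ are all hidden. Take the largest open component, breaking ties by a fixed rule. Let $K_e$ consist of its vertices and of the ports on its open edges. The set $K_e$ is connected by hidden edges of $G_e$.

A selector is \emph{covered} if it is hidden and, for each equation $e$ in which it occurs, its port lies in $K_e$. We call the outcome $(\phi,S)$ \emph{good} if the construction does not fail and
\begin{enumerate}
\item[(i)] $K_{e_0}$ contains at least $(\theta-\gamma)N$ vertices of $G$, and
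\item[(ii)] for every $(j,i,\sigma)$, at least $\kappa s$ of the $s$ selectors $z_{j,i,\sigma,u}$ are covered.
\end{enumerate}
These conditions can be checked in polynomial time and involve no assignment.

\begin{lemma}\label{lem:good}
The outcome $(\phi,S)$ is good with probability $1-o(1)$.
\end{lemma}
\begin{proof}
With probability $1-o(1)$, the graph $G$ is an $\eta$-expander of girth greater than $g_0$, and in particular connected. Fix such a $G$ and an equation $e$. Over the choice of the subdivisions and of $S$, the edges of $G$ are open independently with probability $q$. By Lemma~\ref{lem:giant}, with probability $1-e^{-\Omega(N)}$ the largest open component has at least $(\theta-\gamma)N\ge\theta N/2$ vertices. It then has at least $\theta N/3$ open edges.

Given the set of open edges, each of them is subdivided independently with probability $\beta p^2/q\ge\beta p^2$. By the Chernoff bound, $K_e$ contains at least $\beta p^2\theta N/6$ ports with probability $1-e^{-\Omega(N)}$. Since $G_e$ has at most $kN/2$ ports, this is at least a $\lambda$ fraction of them. A union bound shows that with probability $1-o(1)$ these conclusions hold for all $e$. In particular (i) holds.

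Now condition on such graphs $G_e$ and on which edge variables are hidden. There are at most $5Q$ attachments and each graph has $\Omega(N)$ ports, so two attachments collide with probability $O(Q^2/N)=o(1)$. The selectors are covered independently, each with probability at least $p\lambda^5=2\kappa$. By the Chernoff bound, (ii) fails with probability at most $Qe^{-\kappa s/4}=o(1)$.
\end{proof}

The next lemma is the core of the reduction. It applies even when $\Gamma(w)\ne\Gamma(w')$.

\begin{lemma}\label{lem:hide}
Fix a good outcome $(\phi,S)$. For any inputs $w,w'$ and any vertices $o,o'$ of $G$ in $K_{e_0}$, the distributions of $\Enc(w,o)_S$ and $\Enc(w',o')_S$ have total variation distance at most $1/s$.
\end{lemma}
\begin{proof}
We couple the two encodings, starting with the selectors. For each $(j,i,\sigma)$, renumber the $s$ copies so that the first $\lceil\kappa s\rceil$ are covered. This changes neither distribution, because the copy indices are uniform and independent of the states.

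Use the same indices $u_{j,i}$ in both encodings. Except with probability $s(1-\kappa)^t\le1/s$, every node $j$ has a party $i(j)$ with $u_{j,i(j)}\le\lceil\kappa s\rceil$. Fix such indices and parties. The true selector in group $(j,i(j))$ is then covered, whatever the state of that party. The tuples of states are still uniform. By Lemma~\ref{lem:share} we can couple them, independently at each node $j$, so that they agree at all parties other than $i(j)$. The two selector assignments now differ only on covered selectors, so they agree on $S$.

Fix both selector assignments and an equation $e$. Let $d_e$ and $d'_e$ be the demands used in the last step of the two encodings, including any flip at $o$ or $o'$. They can differ only at ports of covered selectors and, if $e=e_0$, at $o$ and $o'$. So the set $U$ where they differ lies in $K_e$. Both demand vectors sum to $0$, so $|U|$ is even. Applying ($\ast$) to the hidden edges inside $K_e$ gives a set $J$ of hidden edges whose odd-degree vertices are exactly $U$. Flipping the variables of $J$ is a bijection from the edge assignments that meet $d_e$ to those that meet $d_e'$, and it changes no variable of $S$. Couple the edge variables through this bijection, independently for each $e$. The two encodings then agree on all of $S$.
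\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\mathcal A$ be the assumed algorithm. Given $\Gamma$, the reduction samples $(\phi,S)$ and rejects if the outcome is not good. Otherwise it picks $o$ uniformly among the vertices of $G$ in $K_{e_0}$, and returns the answer of $\mathcal A$ on $(\phi,S,\Enc(\mathbf 0,o)_S)$. Here $\mathbf 0$ is the all-zero input. Let $P$ be the probability that the reduction accepts. We compare the reduction with two experiments in which $\mathcal A$ receives true subset advice. Both experiments reject if the construction of $\phi$ fails.

Suppose that $\Gamma(w)=1$ for some $w$. Sample $\phi$, then $x^*=\Enc(w,\cdot)$, then $S$, and run $\mathcal A$ on $(\phi,S,x_S^*)$. The assignment $x^*$ satisfies $\phi$, and it is independent of $S$ given $\phi$. So this experiment accepts with probability at least $\alpha-o(1)$. By Lemmas~\ref{lem:good} and~\ref{lem:hide},
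\[
P\ge\alpha-o(1).
\]

Suppose that $\Gamma$ is unsatisfiable. Sample $\phi$, then $o$ uniformly among \emph{all} vertices of $G$, then $x^*=\Enc(\mathbf 0,o)$, then $S$, and run $\mathcal A$. By Lemma~\ref{lem:sound}, $\phi$ is unsatisfiable. Since $x^*$ falsifies exactly one clause, it is optimal, and it is again independent of $S$ given $\phi$. So this experiment accepts with probability at most $\alpha'$. Given any good $(\phi,S)$, the vertex $o$ lies in $K_{e_0}$ with probability at least $\theta-\gamma$. Conditioned on this as well, the input of $\mathcal A$ is distributed exactly as in the reduction. Hence $\alpha'\ge(\theta-\gamma)P$, that is,
\[
P\le\frac{\alpha'}{\theta-\gamma}<\alpha .
\]

The two cases are separated by a constant gap. The reduction draws its own advice, so it can be repeated independently to amplify the gap. Thus circuit satisfiability is in $\BPP$.
\end{proof}

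The same reduction excludes quasi-polynomial time, unless every problem in $\NP$ has a randomized quasi-polynomial-time algorithm.

\section{Discussion}

Assuming $\NP\not\subseteq\BPP$, we determined the optimal polynomial-time error for $k$-SAT with subset advice at every rate $\epsilon$, and showed that it vanishes exactly from $\frac{k-2}{k-1}$ on. Several questions remain open. The exponent in Theorem~\ref{thm:decide} grows as the error shrinks, and we do not know whether time polynomial in both $n$ and $1/\delta$ is possible. We also do not know whether a satisfying assignment can be found in polynomial time above the threshold, or even in quasi-polynomial time when there are exponentially many. Our hard formulas have many solutions when they are satisfiable, so the threshold for Unique-$k$-SAT could be lower. Finally, label advice can be generated from subset advice \cite{GMM25}, so Theorem~\ref{thm:hard} holds for it too. It would be interesting to know whether that model has a threshold below~$1$.

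\appendix

\section{Omitted Proofs From Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:refute}]
Each pass of the loop removes a variable, so a call makes at most $2n(n+1)$ recursive calls. This gives the time bound. By induction on $D$, the formula $\psi$ is replaced by $\psi|_{v=1-b}$ only when $\psi|_{v=b}$ is unsatisfiable. So a satisfiable formula stays satisfiable, and the procedure returns false.

The last claim is also proved by induction on $D$. A refutation of size $1$ exists only if there is an empty clause. Let $D\ge1$, and suppose that the loop stops at a formula $\psi'$ with no empty clause. As a restriction of $\psi$, it has a refutation of size at most $2^D$. The root of a smallest one queries a variable $v$ of $\psi'$, and for some $b$ the subtree for $v=b$ has size at most $2^{D-1}$. Then $\Refute(\psi'|_{v=b},D-1)$ is true, so the loop could not have stopped.
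\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Let $\phi$ be unsatisfiable. We may assume that it has no empty clause. Take a maximal family of clauses that are falsified by $x^*$ and pairwise share no variable, and put $m=\lceil\epsilon^{-k}\ln(1/\delta)\rceil$. If the family has at least $m$ members, then with probability at least $1-(1-\epsilon^k)^m\ge1-\delta$ one of them is revealed entirely. In that case $\phi|_{x_S^*}$ has an empty clause.

Otherwise the set $Z$ of variables in the family has size at most $km$. For every $\tau\in\{0,1\}^Z$, the pair $(\phi|_\tau,x^*)$ is anchored. Indeed, a falsified clause of $\phi|_\tau$ with $k$ literals would be a falsified clause of $\phi$ that avoids $Z$, contradicting maximality. Put $\delta'=\delta2^{-km}$. Since $R=1$, Lemma~\ref{lem:tail}(b) and a union bound show that, with probability at least $1-\delta$, we have $L_S(\phi|_\tau,x^*)\le(\delta')^{-c}$ for every $\tau$.

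In that case, query all of $Z\setminus S$. Together with $x^*_{Z\cap S}$, each outcome determines some $\tau$, and we continue with the refutation of $(\phi|_\tau)|_{x_S^*}$ given by Lemma~\ref{lem:tree}. This refutes $\phi|_{x^*_S}$ in size at most $2^{km}(\delta')^{-c}=(1/\delta)^{O(1)}$. By Lemma~\ref{lem:refute}, $D=O(\log(1/\delta))$ suffices.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:giant}]
Let $\xi=\gamma/5$. By continuity, choose $q_1<q$ with $\vartheta(q_1)\ge\vartheta(q)-\xi$, and define $q_2>0$ by $1-q=(1-q_1)(1-q_2)$. We open the edges in two independent rounds, with probabilities $q_1$ and $q_2$. Put
\[
\Lambda=\frac{k}{\eta\xi},\qquad \nu=\frac{\eta\xi\,q_2^{\Lambda}}{2},\qquad \ell=\Big\lceil\frac{2}{\nu}\Big\rceil,\qquad g_0=2\ell+1 .
\]

\emph{First round.} The ball of radius $\ell$ around any vertex is a tree. So an open path of length $\ell$ starts at that vertex with probability at least $\vartheta(q_1)$. A single edge affects this event for at most $2k^\ell$ vertices. By the bounded differences inequality, with probability $1-e^{-\Omega(N)}$ at least $(\vartheta(q)-2\xi)N$ vertices start such a path. Fix such an outcome, and let $Y$ be the union of the open components with more than $\ell$ vertices. Then $|Y|\ge(\vartheta(q)-2\xi)N$, and $Y$ consists of at most $N/\ell$ components.

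\emph{Second round.} A \emph{split} is a partition of $Y$ into two unions $Y_1,Y_2$ of first-round components, each with at least $\xi N$ vertices. By expansion, every edge cut separating $Y_1$ from $Y_2$ has at least $\eta\xi N$ edges. Menger's theorem gives at least that many edge-disjoint paths between them. Since $G$ has $kN/2$ edges, at least half of these paths have length at most $\Lambda$. The probability that the second round opens none of them entirely is at most
\[
(1-q_2^\Lambda)^{\eta\xi N/2}\le e^{-\nu N}.
\]
There are at most $2^{N/\ell}\le e^{\nu N/2}$ splits. So with probability at least $1-e^{-\nu N/2}$, an open path joins the two sides of every split.

On this event, some final component contains at least $|Y|-3\xi N\ge(\vartheta(q)-\gamma)N$ vertices of $Y$. Suppose not, so that in particular $|Y|>3\xi N$. If a final component contains at least $\xi N$ vertices of $Y$, let $Y_1$ be those vertices. Otherwise, build $Y_1$ by adding the intersections of final components with $Y$, one at a time, until $\xi N\le|Y_1|<2\xi N$. In both cases $Y_1$ and $Y\setminus Y_1$ form a split with no open path between its sides, a contradiction.
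\end{proof}

\end{document}
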